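# Sample Complexity of Certifying the Redundancy of Nontransitive Games in Dueling Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetric zero-sum game is *redundant* if some equilibrium leaves one of its $n$ moves unused. Lu and Kijima asked how many rounds of noisy all-pairs duels are needed to decide this for odd $n$, with error probability $\delta$. We study the cost of the answer "redundant." Let $\gamma(A)$ be the Euclidean distance from a redundant pay-off matrix $A$ to the non-redundant ones, and let

$$\psi=L+n^{3/4}L^{1/4}\sqrt{\log(e+n/L)},\qquad L=\log(1/\delta).$$

For Gaussian duels, pay-offs in $[-1/10,1/10]$, decision margin at most $1/(2n)$ and $\delta\le1/4$, every correct algorithm needs $\Omega(\psi/\|A\|^2)$ rounds on **every** nondegenerate redundant game, where $\|A\|$ is the spectral norm. Conversely, an algorithm that is tuned to $A$, yet correct on all nondegenerate games, needs $\mathrm O(1+\psi/\gamma(A)^2)$ rounds. The bounds match up to absolute constants for explicit games of every odd order, and for almost every tournament with pay-offs scaled into this range. For small enough $\gamma_0$ and margin, we also show that a single algorithm needs $\Omega(n^3/(\gamma_0^2\log^3 n))$ duels on some redundant game with $\gamma(A)\ge\gamma_0$, even if it samples adaptively. At constant $\delta$ this is tight up to the logarithmic factor.

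## 1 Introduction

**Dueling bandits.** In a dueling bandit, a learner picks two of $n$ items and sees a noisy outcome of their comparison [26]. The usual goal is to find a best item. Lu and Kijima [18] posed a question suited to relations that have no best item: are all $n$ items needed for optimal play?

**Nontransitive win-lose relation.** All three hands of Jan-ken (rock-paper-scissors) are needed. With many hands this becomes exceptional. If each pair among an odd number $n$ of hands is oriented by a fair coin, all hands are needed with probability only $2^{1-n}$ (see [6]). So the typical answer is "no." One might expect this answer to be cheap, since one useless hand is enough. We show that, measured against the distance to the opposite answer, it is the expensive one.

**Game theory.** A symmetric zero-sum game is given by a real matrix $A=(a_{ij})$ with $A^\top=-A$. A probability vector $\pi$ is a *Nash equilibrium* if $A\pi\le0$. Since $\pi^\top A\pi=0$, a positive equilibrium satisfies $A\pi=0$.

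**Completely mixed Nash.** The game is *non-redundant* if all its equilibria are positive, and *redundant* otherwise. Games of even order are always redundant [14], so $n\ge3$ is odd throughout.

**Theorem 1** (Kaplansky [14, 15]). *The following are equivalent:*

1. *$A$ is non-redundant.*
2. *$\operatorname{rank}A=n-1$ and $Ax=0$ for some $x>0$.*
3. *The Pfaffians of $M_1,\dots,M_n$ are nonzero and alternate in sign, where $M_k$ is $A$ without row and column $k$.*

**Problem and contribution.** In each round, every pair duels once. The learner must conclude "non-redundant" or "$\alpha$-redundant," the latter meaning that no equilibrium has all entries at least $\alpha$. An $(\alpha,\delta)$-PAC algorithm errs with probability at most $\delta$ on every nondegenerate game (Section 2.2). We take $\delta\le1/4$.

Lu and Kijima state an upper bound of $\mathrm O\big(U^2\log(n/\delta)/\max\{\alpha^2,\pi_{\min}^2\}\big)$ rounds, given a bound $U$ on a condition number $\varphi(A)$. Their lower bounds are $\Omega(\alpha^{-2}\log(1/\delta))$ and, for $5\le n\le19$, $\Omega(\varphi(A)^2\log(1/\delta))$. For a non-redundant game with $n=3$ they find $\Theta(\gamma(A)^{-2}\log(1/\delta))$, where $\gamma(A)$ is the Euclidean distance to the games of the opposite type. Their lower bounds compare two games under Gaussian noise, which can never give more than this last quantity.

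For non-redundant games with Gaussian duels, that quantity is achievable up to a factor $\log n$ when $\gamma(A)\le 1$ (Proposition 4). For redundant games it is not, and we determine the worst-case loss up to a constant factor. Put

$$L=\log\frac1\delta,\qquad \psi(n,\delta)=L+n^{3/4}L^{1/4}\sqrt{\log(e+n/L)} .$$

- **Lower bound (Theorem 9).** With Gaussian duels and $\alpha\le1/(2n)$, every PAC algorithm needs $\Omega(\psi/\|A\|^2)$ rounds on every nondegenerate redundant $A$ with entries in $[-1/10,1/10]$. This includes algorithms designed for that very $A$.
- **Upper bound (Theorem 7).** For every redundant $A$ with $\gamma(A)>0$, some PAC algorithm tuned to $A$ needs $\mathrm O(1+\psi/\gamma(A)^2)$ rounds on it.
- **Tightness (Corollary 10).** The bounds match for almost every scaled tournament, and for explicit games of every odd order. On the latter the lower bound reads $\Omega(\varphi(A)^2\psi)$. This strengthens the $\varphi$-bound of [18] and removes its restriction $n\le19$.

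Adaptive sampling is left open in [18]. We show that it helps a tuned algorithm, but gains at most a factor $\mathrm O(\log^3n)$ for an algorithm that must be fast on all redundant games with $\gamma(A)\ge\gamma_0$ (Proposition 8 and Theorem 11). The table gives the worst case over those games in units of $n^2/\gamma_0^2$ duels. It assumes Gaussian duels, constant $\delta$, $\gamma_0\le c/\log^2n$ and $\alpha\le c/(n\log^2n)$.

| Sampling | Algorithm tuned to the game | One algorithm for all these games |
|---|---|---|
| All pairs in each round | $\Theta(n^{3/4}\sqrt{\log n})$ | $\Omega(n/\log^3n)$ and $\mathrm O(n)$ |
| Adaptive | $\mathrm O(\log^3 n)$ | $\Omega(n/\log^3n)$ and $\mathrm O(n)$ |

**Other related work.** Instance-dependent bounds for noisy matrix games appear in [12, 19, 20]. Change-of-measure bounds [17] are known to miss costs at moderate confidence [25]; see [24] for Condorcet winners. Gangrade et al. [9] prove a minimax lower bound, linear in the dimension, for testing the feasibility of a linear program. It reflects the search for an unknown good action, whereas Theorem 9 holds even when the learner has guessed the whole game correctly. Tests for linear systems with unknown coefficients are studied in [2].

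The closest techniques come from minimax testing. Butucea and Ingster [7] combine a scan with a global statistic to detect a submatrix. Arias-Castro and Verzelen [1] find that, in community detection with unknown background density, a degree-variance test overtakes the scan at size $n^{3/4}$. Our exponent comes from the same kind of balance. The new steps are to find this structure near every redundant game, to show that no other alternative is harder, and to obtain the sharp dependence on $\delta$. Theorem 11 builds on the non-adaptive lower bound for testing membership in an orthant [4, 13], and extends it to adaptive duels.

## 2 Preliminary

### 2.1 Terminology

The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $x_S$ for the restriction of $x$ to $S\subseteq[n]$. For skew-symmetric matrices, let $\langle A,B\rangle=\sum_{i<j}a_{ij}b_{ij}$ and $|A|=\langle A,A\rangle^{1/2}$. With $a\wedge b=ab^\top-ba^\top$,

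$$\langle A,a\wedge b\rangle=a^\top Ab,\qquad \langle a\wedge b,a'\wedge b'\rangle=\langle a,a'\rangle\langle b,b'\rangle-\langle a,b'\rangle\langle b,a'\rangle. \tag{1}$$

Hence $|a\wedge b|\le\|a\|\|b\|$ and $\|A\|\le|A|$. If $S$ indexes the $k$ largest entries of $x$ in absolute value, then

$$\|x_{S^c}\|^2\le\|x_S\|_1\|x_{S^c}\|_1/k\le\|x\|_1^2/(4k). \tag{2}$$

Let $\gamma(A)$ be the infimum of $|A-B|$ over real skew-symmetric $B$ such that exactly one of $A,B$ is redundant.

**Lemma 2.**

(a) *If $Bx=0$ with $x>0$, then $B$ is a limit of non-redundant matrices with kernel $\mathbb Rx$.*

(b) *If $A$ is redundant, then $\gamma(A)=\min\{\|Ax\|:x\ge0,\ \|x\|=1\}$.*

(c) *Suppose $Az=0$, the positive and negative parts $z_\pm$ of $z$ are nonzero, and the other $n-1$ singular values of $A$ are at least $\sigma>0$. Then $A$ is redundant and $\gamma(A)\ge\sigma\min\{\|z_+\|,\|z_-\|\}/\|z\|$.*

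*Proof.* (a) Since $x^\perp$ has even dimension, some skew-symmetric $J$ has kernel $\mathbb Rx$. Then $B+\epsilon J$ has rank $n-1$ for all but finitely many $\epsilon$.

(b) If $B$ has a positive unit kernel vector $x$, then $|A-B|\ge\|Ax\|$. Conversely, for a positive unit $x$, the matrix $A-(Ax)\wedge x$ annihilates $x$ and is at distance $\|Ax\|$ from $A$. Apply (a) and continuity in $x$.

(c) A nonnegative unit $x$ has $|\langle x,z\rangle|\le\max\{\|z_+\|,\|z_-\|\}$. So its distance from $\mathbb Rz$ is at least $\min\{\|z_+\|,\|z_-\|\}/\|z\|$. Apply Theorem 1 and (b). ∎

Both main proofs use one integer $m=m(n,\delta)\in[2,n]$. Let $m=\lceil(n/L)^{1/4}\sqrt{\log(e+n/L)}\rceil$ if $L\le n$, and $m=2$ otherwise. In the first case $\log m=\Theta(\log(e+n/L))$. Therefore

$$\psi=\Theta\Big(\frac nm\log m\Big)=\Theta\big(m\sqrt{nL}\big)\ \text{ if }L\le n,\qquad\psi=\Theta(L)\ \text{ if }L>n. \tag{3}$$

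### 2.2 Assumptions

We keep the two conditions of [18].

**Condition 1** (nondegeneracy). The skew-symmetric matrix $A\in[-1,1]^{n\times n}$ has rank $n-1$, and its kernel contains a vector $\pi$ with $\sum_i\pi_i=1$.

As in [18, Section 3], $\pi_{\min}=\min_i\pi_i$ and $\varphi(A)=\max_j\|\mathbf 1^\top A_j^{-1}-\pi^\top\|_\infty$, where $A_j$ is $A$ with column $j$ replaced by $\mathbf 1$.

**Condition 2.** Results of duels are independent. A result $X_{ij}$, $i<j$, satisfies $\mathbb Ee^{\lambda(X_{ij}-a_{ij})}\le e^{\lambda^2/2}$ for all $\lambda$.

The tail form of this condition used in [18] changes only constants. Duels are *Gaussian* if $X_{ij}\sim N(a_{ij},1)$.

An algorithm is *$(\alpha,\delta)$-PAC* if, on every input satisfying both conditions, it stops almost surely and its conclusion is false with probability at most $\delta$. As in the lower bounds of [18], no bound on $\varphi(A)$ is promised. We always assume $\alpha>0$ and $0<\delta\le1/4$. An algorithm plays all-pairs rounds unless it is called *adaptive*, in which case it chooses one pair at a time. Our lower bounds use correctness only for Gaussian duels.

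For upper bounds, one-sided tests suffice. The proof is in Section A.1.

**Lemma 3.** *Fix one of the two conclusions and a set $\mathcal A$ of games. Suppose that for each $\eta\le1/4$ there is a test of cost $K(\eta)$, at least that of one round, which passes*

- *with probability at least $3/4$ on each game in $\mathcal A$, and*
- *with probability at most $\eta$ whenever the conclusion is false.*

*If $K(2^{-j-1}\delta)\le Cj^2K(\delta)$ for all $j\ge1$, then some $(\alpha,\delta)$-PAC algorithm has expected cost $\mathrm O(K(\delta))$ on $\mathcal A$.*

### 2.3 The sample complexity of non-redundant games

For comparison, we record that non-redundancy has no polynomial overhead. The proof is in Section A.2.

**Proposition 4.** *For each $\gamma_0>0$, some algorithm is $(\alpha,\delta)$-PAC for Gaussian duels and uses $\mathrm O(L(1+\gamma_0^{-2}\log n))$ expected rounds on every non-redundant $A$ with $\gamma(A)\ge\gamma_0$.*

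## 3 Certification That $A$ Is Redundant

Fix a redundant matrix $A$ with $\gamma=\gamma(A)>0$. The learner holds $A$ as a guess, while the duels follow an unknown matrix $B$. It must stop quickly if $B=A$, and must not be fooled by any $B$ with a positive kernel vector.

### 3.1 Understanding the alternatives — as a preliminary step

**Lemma 5.** *For every unit vector $z$ there is $y_z$ with $\|y_z\|\le1$ and $y_z^\top Ax\ge\gamma\langle z,x\rangle$ for all $x\ge0$.*

*Proof.* Apply the minimax theorem to $y^\top Ax-\gamma\langle z,x\rangle$, with $y$ in the unit ball and $x$ in the probability simplex. For each $x$, the maximum over $y$ is $\|Ax\|-\gamma\langle z,x\rangle$. This is nonnegative by Lemma 2(b). ∎

Let $u=\mathbf 1/\sqrt n$ and $1\le k\le n$. For each $k$-subset $S$, take a $\frac14$-net of the unit sphere of $\mathbb R^S$ with at most $9^k$ points. Let $\mathcal N_k$ be the union of these nets, so that $\log|\mathcal N_k|\le k\log(9en/k)$.

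The next lemma says that every alternative is visible either on one known vector or in a small scan. Its constants do not depend on $\|A\|$.

**Lemma 6.** *Suppose $Bx=0$ for a unit vector $x\ge0$, and let $E=A-B$. Then at least one of the following holds:*

(i) $\|Ey_u\|^2\ge\gamma^2k/n$.

(ii) $y_z^\top Ez'\ge3\gamma/16$ *for some* $z,z'\in\mathcal N_k$.

*Proof.* Since $Ex=Ax$, Lemma 5 gives $\langle E^\top y_z,x\rangle\ge\gamma\langle z,x\rangle$ for every unit $z$. If $\|x\|_1\ge\sqrt k$, then $z=u$ gives (i).

Otherwise, let $S$ index the $k$ largest entries of $x$. By (2), $\|x_S\|\ge\sqrt3/2$. A net point $z$ within $1/4$ of $x_S/\|x_S\|$ has $\langle z,x\rangle\ge1/2$.

Put $r=E^\top y_z$, and let $T$ index its $k$ largest entries in absolute value. Entries outside $T$ are at most $\|r_T\|/\sqrt k$ in absolute value, so

$$\gamma/2\le\langle r,x\rangle\le\|r_T\|+\|r_T\|\,\|x\|_1/\sqrt k\le2\|r_T\|.$$

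A net point $z'\in\mathbb R^T$ within $1/4$ of $r_T/\|r_T\|$ has $\langle r,z'\rangle\ge\frac34\|r_T\|\ge3\gamma/16$. ∎

### 3.2 Algorithm and theorem

> **Algorithm 1: Test of the guess $A$ at level $\eta$**
>
> 1. Set $k=\lceil n/m(n,\eta)\rceil$ and $t=\lceil C_1\psi(n,\eta)/\gamma^2\rceil$, for a large absolute constant $C_1$.
> 2. Play two batches of $t$ rounds, with empirical matrices $\hat B_1,\hat B_2$. Set $\hat E_i=A-\hat B_i$.
> 3. Pass if both inequalities hold:
>
>    (a) $\langle\hat E_1y_u,\hat E_2y_u\rangle<\gamma^2k/(2n)$;
>
>    (b) $\max_{z,z'\in\mathcal N_k}y_z^\top\hat E_1z'<\gamma/16$.

**Theorem 7.** *For every redundant $A$ with $\gamma(A)>0$, some $(\alpha,\delta)$-PAC algorithm uses $\mathrm O(1+\psi(n,\delta)/\gamma(A)^2)$ expected rounds on $A$.*

*Proof.* Let $\ell=\log(1/\eta)$, $E=A-B$ and $W_i=\hat E_i-E$. By (1) and Condition 2, $a^\top W_ib$ is sub-Gaussian with variance proxy $\|a\|^2\|b\|^2/t$. By (3),

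$$k\log(9en/k)+\frac nk\sqrt{(n+\ell)\ell}=\mathrm O(\psi(n,\eta)). \tag{4}$$

A union bound shows that, with probability at least $1-\eta/2$,

$$\max_{z,z'\in\mathcal N_k}|y_z^\top W_1z'|\le C\sqrt{\frac{k\log(9en/k)+\ell}{t}}<\frac\gamma{16}. \tag{5}$$

Next put $r=Ey_u$ and $g_i=W_iy_u$. With probability at least $1-\eta/2$,

$$\|g_1\|\le C\sqrt{\frac{n+\ell}t},\qquad|\langle r,g_1+g_2\rangle|\le C\|r\|\sqrt{\frac\ell t},\qquad|\langle g_1,g_2\rangle|\le C\|g_1\|\sqrt{\frac\ell t}.$$

The first bound uses a $\frac12$-net of the sphere, and the last uses the independence of the batches. With (4), they give

$$\big|\langle r+g_1,r+g_2\rangle-\|r\|^2\big|\le\frac{\|r\|^2}4+\frac{C\sqrt{(n+\ell)\ell}}t\le\frac{\|r\|^2}4+\frac{\gamma^2k}{4n}. \tag{6}$$

Assume (5) and (6). If $B=A$, the test passes. If $B$ is not $\alpha$-redundant, it has a positive kernel vector, and Lemma 6 applies. In case (i), inequality (a) fails. In case (ii), inequality (b) fails.

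Finally, $\psi/L$ decreases in $L$, so $\psi(n,2^{-j-1}\delta)\le(j+1)\psi(n,\delta)$. Lemma 3 completes the proof. ∎

The other upper bounds in the table are simpler, and are proved in Section B.

**Proposition 8.**

(a) *For each $\gamma_0>0$, one $(\alpha,\delta)$-PAC algorithm uses $\mathrm O(1+(n+L)/\gamma_0^2)$ expected rounds on every redundant $A$ with $\gamma(A)\ge\gamma_0$.*

(b) *For each redundant $A$ with $\gamma(A)>0$, some adaptive $(\alpha,\delta)$-PAC algorithm uses $\mathrm O\big(n^2L(1+\gamma(A)^{-2}\log^2n\,\log(n/\delta))\big)$ expected duels on $A$.*

## 4 Lower Bound of the Sample Complexity

Duels are Gaussian in this section. Let $\tau^*(A)$ be the infimum, over all $(\alpha,\delta)$-PAC algorithms, of the expected number of rounds on $A$. The proofs are in Section C.

**Theorem 9.** *Let $\alpha\le1/(2n)$. Every redundant $A$ that satisfies Condition 1 and $\max_{i,j}|a_{ij}|\le1/10$ has*

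$$\tau^*(A)\ge c\Big(1+\frac{\psi(n,\delta)}{\|A\|^2}\Big).$$

The proof plants an equilibrium that gives extra weight to about $n/m$ random moves. The planted vector is centered, which removes the first-order signal in the direction $\mathbf 1$. Two signals remain. Finding the heavy moves costs about $(n/m)\log m$, and detecting the $n$-dimensional fluctuation that they cause costs about $m\sqrt{nL}$. These correspond to (b) and (a) in Algorithm 1, and they balance at $\psi$.

**Corollary 10.** *Let $\alpha\le1/(2n)$ and $0<\lambda\le1/10$.*

(a) *For every odd $n\ge3$ there is an explicit redundant game $Q$ with $\|Q\|=\lambda$, $\gamma(Q)\ge\lambda/\sqrt3$, $\varphi(Q)\le4/\lambda$ and $\pi_{\min}=-1$. It satisfies*

$$\tau^*(Q)=\Theta(\psi/\gamma(Q)^2)=\Omega(\varphi(Q)^2\psi).$$

(b) *Let $R$ be skew-symmetric with independent uniform signs above the diagonal. With probability $1-o(1)$ as $n\to\infty$, the game $\lambda R$ is redundant and*

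$$\tau^*(\lambda R)=\Theta\Big(1+\frac{\psi}{n\lambda^2}\Big).$$

At $Q$, the expression $\varphi(A)^2\log(n/\delta)/\max\{\alpha^2,\pi_{\min}^2\}$ of [18] is only $\mathrm O(\lambda^{-2}\log(n/\delta))$. So without a promise on $\varphi$, no algorithm achieves that expression on all redundant games. For constant $\delta$ the loss is at least of order $n^{3/4}/\sqrt{\log n}$.

**Theorem 11.** *Let $n$ be odd and sufficiently large, $0<\gamma_0\le c/\log^2n$ and $\alpha\le c/(n\log^2n)$. Every adaptive $(\alpha,\delta)$-PAC algorithm uses at least*

$$\frac{c\,n^3}{\gamma_0^2\log^3n}$$

*duels in expectation on some redundant $A$ that satisfies Condition 1 and $\gamma(A)\ge\gamma_0$.*

## 5 Concluding Remarks

With all-pairs Gaussian duels and margin at most $1/(2n)$, the worst-case cost of certifying a correctly guessed redundant game at small distance $\gamma$ is $\Theta(\psi/\gamma^2)$ rounds. This falls to the two-point order $\gamma^{-2}\log(1/\delta)$ only when $\delta$ is exponentially small in $n$.

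Three questions remain. Theorems 7 and 9 do not determine $\tau^*(A)$ when $\|A\|$ is much larger than $\gamma(A)$. The factor $\log^3n$ in Theorem 11 may not be optimal. Finally, the scan in Algorithm 1 takes superpolynomial time, and we do not know whether an efficient algorithm achieves the exponent $3/4$.

## A Supplemental Proofs of Section 2

### A.1 Proof of Lemma 3

In phase $j=1,2,\dots$, run the test on fresh duels at level $2^{-j-1}\delta$, and output the fixed conclusion if it passes. Otherwise play one extra round. Around the mean of the $j$ extra rounds played so far, form the entrywise box of half-width $\sqrt{2\log(4n^2j^2/\delta)/j}$. If one conclusion is true for every skew-symmetric matrix in the box, output it.

The tests err with total probability at most $\delta/2$. By Hoeffding's inequality, so do the boxes.

The boxes shrink to the true game almost surely. The non-redundant matrices form an open set by Theorem 1, and the $\alpha$-redundant matrices form an open set by compactness of the simplex. Every game satisfying Condition 1 lies in one of these sets. Hence the algorithm stops almost surely.

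On $\mathcal A$, phase $j$ is reached with probability at most $4^{1-j}$. The expected cost is therefore $\mathrm O(\sum_jj^24^{-j}K(\delta))=\mathrm O(K(\delta))$. ∎

### A.2 Proof of Proposition 4

Let $W$ be skew-symmetric with independent $N(0,1/t)$ entries above the diagonal. Its law is invariant under orthogonal conjugation.

**Lemma 12.** *If $B$ is redundant, then $B+W$ is non-redundant with probability at most $1/2$.*

*Proof.* Take an equilibrium of $B$ with a zero entry, and scale it to a unit vector $x$. Then $s=-Bx$ is nonnegative and orthogonal to $x$.

Let $W'=(I-2xx^\top)W(I-2xx^\top)$. It has the law of $W$, and $W'x=-Wx$. The matrices $B+W$ and $B+W'$ have the same compression $M$ to $x^\perp$. This $M$ is almost surely invertible, since $x^\perp$ has even dimension.

Suppose both matrices have positive kernel vectors. Normalize them as $x+v$ and $x+v'$ with $v,v'\perp x$. Projecting the kernel equations onto $x^\perp$ gives $Mv=s-Wx$ and $Mv'=s+Wx$. So $\bar v=(v+v')/2$ satisfies $M\bar v=s$, and

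$$\langle s,x+\bar v\rangle=\langle M\bar v,\bar v\rangle=0.$$

Since $x+\bar v>0$, we get $s=0$. Then $\bar v=0$ and $x>0$, a contradiction. Thus two events of equal probability are almost surely disjoint. ∎

**Lemma 13.** *If $A$ is non-redundant and $t\ge27\log_2(4n)/\gamma(A)^2$, then $A+W$ is non-redundant with probability at least $3/4$.*

*Proof.* Write $\gamma=\gamma(A)$. For a unit $y$, subtracting $(M_ky)\wedge y$ from the block $M_k$ makes that block singular, and so makes the game redundant. Hence $\|M_k^{-1}\|\le1/\gamma$.

We upgrade this to the Frobenius norm $\|\cdot\|_F$. Let $z$ be the positive unit kernel vector of $A$, let $G$ be the pseudoinverse of $A$, and put $g_k=Ge_k$. The skew-symmetric matrix $N_k=G-(g_k\wedge z)/z_k$ satisfies $N_ke_k=0$ and $AN_k=I-e_kz^\top/z_k$. So $N_k$ is $M_k^{-1}$ padded with zeros.

From $N_kz=-g_k/z_k$ we get $\|g_k\|\le z_k/\gamma$. Summing squares gives $\|G\|_F^2\le1/\gamma^2$. Therefore

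$$\|M_k^{-1}\|_F^2=\|G\|_F^2+2\|g_k\|^2/z_k^2\le3/\gamma^2 .$$

Fix $k$ and restrict $W$ to the indices of $M_k$. After an orthogonal change of basis, $M_k$ consists of $2\times2$ blocks with upper entries $\sigma_j>0$. Then

$$\frac{\operatorname{Pf}(M_k+W)}{\operatorname{Pf}(M_k)}=1+\sum_{d\ge1}f_d,\qquad f_d=\sum_{|S|=d}\frac{\operatorname{Pf}(W_S)}{\prod_{j\in S}\sigma_j},$$

where $W_S$ is the submatrix on the blocks in $S$. Distinct multilinear monomials are orthogonal, so

$$\mathbb Ef_d^2\le\frac{(2d-1)!!}{d!}\Big(\frac1t\sum_j\sigma_j^{-2}\Big)^d\le\Big(\frac{\|M_k^{-1}\|_F^2}t\Big)^d\le\Big(\frac3{t\gamma^2}\Big)^d .$$

Gaussian hypercontractivity [11] states that $\|f\|_{L^q}\le(q-1)^{d/2}\|f\|_{L^2}$ for polynomials of degree $d$ and $q\ge2$. With $q=\log_2(4n)$ it gives $\|\sum_df_d\|_{L^q}\le\sum_{d\ge1}3^{-d}=1/2$. So the ratio of Pfaffians is nonpositive with probability at most $2^{-q}=1/(4n)$. A union bound over $k$ and Theorem 1 finish the proof. ∎

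To prove Proposition 4, play $\mathrm O(\log(1/\eta))$ batches of $\lceil27\log_2(4n)/\gamma_0^2\rceil$ rounds. Pass if at least $5/8$ of the batch means are non-redundant. Lemmas 12 and 13 and Hoeffding's inequality verify the hypotheses of Lemma 3 for Gaussian duels. ∎

## B Supplemental Proofs of Section 3

*Proof of Proposition 8.* By Lemma 3 it suffices to give tests. Let $B$ be the true game and $\ell=\log(2/\eta)$.

(a) Play $t=\lceil C(n+\ell)/\gamma_0^2\rceil$ rounds. A union bound over pairs of points in a $\frac14$-net of the sphere gives $\|\hat B-B\|<\gamma_0/2$ with probability at least $1-\eta$. Pass if $\|\hat Bx\|\ge\gamma_0/2$ for all unit $x\ge0$. Lemma 2(b) gives both required properties.

(b) We use Levin's work-investment strategy (see [10]). Let $N=\binom n2$. For $r=1,2,4,\dots\le N$, put $\epsilon_r^2=\gamma(A)^2/(r\log_2(2N))$.

If $B$ has a positive kernel vector, then $|A-B|\ge\gamma(A)$. Sort the differences $|a_{ij}-b_{ij}|$ as $d_1\ge\dots\ge d_N$. Then $|A-B|^2\le\sum_rrd_r^2$, where $r$ runs over the same powers of two. So some $r$ has $d_r\ge\epsilon_r$.

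For each $r$, draw $\lceil N\ell/r\rceil$ uniformly random pairs. Estimate each by $\lceil C\epsilon_r^{-2}\log(n/\eta)\rceil$ duels. Pass if every estimate is within $\epsilon_r/2$ of the corresponding entry of $A$. With probability at least $1-\eta/2$, all estimates have error at most $\epsilon_r/3$. For the special $r$, the $r$ largest differences are all missed with probability at most $e^{-\ell}=\eta/2$. Summing the costs over $r$ gives the bound. ∎

## C Proofs of Section 4

### C.1 Preliminary

The usual second-moment method gives only a constant lower bound on the error. To get the dependence on $\delta$, we use the convexity of the log-likelihood ratio. Applying Ehrhard's inequality to the lower tail of a convex function is an idea taken from [22]. Let $\Phi$ be the standard normal distribution function.

**Theorem 14** (Ehrhard [8]). *For a standard Gaussian measure $P_0$ and closed convex sets $K,K'$ of positive measure,*

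$$\Phi^{-1}\big(P_0(\tfrac12K+\tfrac12K')\big)\ge\tfrac12\Phi^{-1}(P_0(K))+\tfrac12\Phi^{-1}(P_0(K')).$$

**Lemma 15.** *Let $P_1$ be a finite mixture of translates of $P_0$, and let $\Lambda=dP_1/dP_0$. Suppose a possibly randomized event $F$ has $P_0(F)\ge1/2$ and $P_1(F)\le\delta\le1/4$. Then $\log\mathbb E_0\Lambda^2\ge cL$.*

*Proof.* Cauchy–Schwarz gives $\mathbb E_0\Lambda^2-1\ge(P_0(F)-P_1(F))^2\ge1/16$. So we may assume that $\delta$ is below a small absolute constant.

The function $\log\Lambda$ is convex. Hence the sets $K_a=\{\Lambda\le a\}$ are closed and convex, and $\frac12K_a+\frac12K_b\subseteq K_{\sqrt{ab}}$.

We have $P_0(F\cap\{\Lambda>4\delta\})\le P_1(F)/(4\delta)\le1/4$, so $P_0(K_{4\delta})\ge1/4$. Markov's inequality gives $P_0(K_{1/(16\delta)})\ge1-16\delta$. By Theorem 14,

$$\Phi^{-1}(P_0(K_{1/2}))\ge\tfrac12\Phi^{-1}(\tfrac14)+\tfrac12\Phi^{-1}(1-16\delta)=(1-o(1))\sqrt{L/2}$$

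as $\delta\to0$. Thus $P_0(\Lambda>1/2)\le e^{-L/5}$ for small $\delta$. The Paley–Zygmund inequality gives $P_0(\Lambda>1/2)\ge1/(4\mathbb E_0\Lambda^2)$, and the claim follows. ∎

### C.2 Proof of Theorem 9

Let $m=m(n,\delta)$ and $k=\lfloor n/m\rfloor\ge n/(2m)$. Fix disjoint sets $I_1,\dots,I_k\subseteq[n]$ of size $m$. Choose $i_j\in I_j$ uniformly and independently, and put

$$v=\sum_{j=1}^k\Big(e_{i_j}-\frac1m\mathbf 1_{I_j}\Big),\qquad x=\mathbf 1+\frac m2v,\qquad E_v=\frac{(Ax)\wedge v}{\langle v,x\rangle},\qquad B_v=A-E_v .$$

Then $v\perp\mathbf 1$, $\|v\|^2=k(1-1/m)\ge n/(4m)$ and $\langle v,x\rangle=m\|v\|^2/2$.

**Lemma 16.** *Each $B_v$ is a limit of games that satisfy Condition 1 and are not $\alpha$-redundant.*

*Proof.* Since $x^\top Ax=0$, we have $E_vx=Ax$, so $B_vx=0$. The probability vector $x/n$ has entries at least $1/(2n)\ge\alpha$.

Also $\|Ax\|_\infty\le n/10$ and $\|v\|_\infty\le1-1/m$. So the entries of $E_v$ are at most $4n/(10mk)\le8/10$ in absolute value, and those of $B_v$ are at most $9/10$. Apply Lemma 2(a). ∎

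**Lemma 17.** *Let $v'$ be an independent copy of $v$, and let $t\ge0$, $s=t\|A\|^2$ and $h=(n/m)\log m$. Then $\log\mathbb E\exp(t\langle E_v,E_{v'}\rangle)\le16s$. If $s\le ch$, then moreover*

$$\log\mathbb E\exp(t\langle E_v,E_{v'}\rangle)\le C\Big(\frac{s^2}{m^2n}+\frac sh\Big).$$

*Proof.* By scaling, assume $\|A\|=1$ and $t=s$. Put $w=v/\|v\|$, $b=2A\mathbf 1/(m\|v\|)$ and $p=Aw+b$, and define $w',p'$ likewise. Then $E_v=p\wedge w$. The vector $b$ is deterministic, $\|b\|^2\le16/m$, and $\|p\|\le4$. This proves the first bound.

*Linear forms in $w$.* Let $y\in\mathbb R^m$ have average $\bar y$, and let $i$ be uniform in $[m]$. If $\|y\|\le\frac12\log m$, then

$$\log\mathbb Ee^{y_i-\bar y}\le\frac1m\sum_l(e^{y_l}-1-y_l)\le\frac{\|y\|^2}{2\sqrt m}\le\frac{2\|y\|^2}{\log m}.$$

Otherwise $y_i-\bar y\le\|y\|\le2\|y\|^2/\log m$ always, so the same final bound holds. Multiplying over blocks gives $\mathbb Ee^{\langle y,w\rangle}\le e^{8\|y\|^2/h}$ for all $y\in\mathbb R^n$.

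Now write $e^{aX^2}=\mathbb E_ge^{\sqrt{2a}\,gX}$ with $g\sim N(0,1)$. This gives

$$\mathbb Ee^{a\langle y,w\rangle^2}\le(1-32a\|y\|^2/h)^{-1/2}\qquad\text{if }0\le32a\|y\|^2<h. \tag{7}$$

*The inner product.* Define

$$X_1=\langle w,w'\rangle,\quad X_2=\langle Aw,b\rangle,\quad X_3=\langle p,Aw'\rangle,\quad X_4=\langle p,w'\rangle,\quad X_5=\langle w,p'\rangle.$$

By (1),

$$\langle E_v,E_{v'}\rangle=(\|b\|^2+X_2+X_3)X_1-X_4X_5\le\|b\|^2X_1+\sum_{l=1}^5X_l^2. \tag{8}$$

Conditionally on a suitable one of $w,w'$, each $X_l$ is a linear form in the other, with coefficient norm at most $4$. So (7) gives $\log\mathbb Ee^{6sX_l^2}\le Cs/h$ when $s\le ch$.

For the remaining term, $\langle v,v'\rangle=Z-k/m$ with $Z\sim\mathrm{Bin}(k,1/m)$. Put $\beta=6s\|b\|^2/\|v\|^2\le384s/n$. Since $s\le ch\le cn$, we may assume $\beta\le1$. Then

$$\log\mathbb Ee^{6s\|b\|^2X_1}\le\frac km(e^\beta-1-\beta)\le\frac km\beta^2\le\frac{Cs^2}{m^2n}.$$

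Hölder's inequality, applied to the six terms on the right of (8), gives the claim. ∎

*Proof of Theorem 9.* Take a PAC algorithm whose stopping time $\tau$ has finite mean on $A$, and put $t=\lfloor4\mathbb E_A\tau\rfloor$. Let $F$ be the event that it concludes "$\alpha$-redundant" within $t$ rounds. Markov's inequality gives $\mathbb P_A(F)\ge1-\delta-1/4\ge1/2$.

The probability of $F$ is continuous in the game. So Lemma 16 gives $\mathbb P_{B_v}(F)\le\delta$ for every $v$. In particular $t\ge1$.

Subtract $A$ from the results of the first $t$ rounds, and apply Lemma 15 to the mixture over $v$. The Gaussian second-moment identity gives

$$cL\le\log\mathbb E_0\Lambda^2=\log\mathbb E\exp(t\langle E_v,E_{v'}\rangle).$$

Let $s=t\|A\|^2$. If $L>n$, the first bound of Lemma 17 and (3) give $s\ge c\psi$.

Suppose instead that $L\le n$ and $s\le\epsilon\psi$ for a small $\epsilon$. The second bound of Lemma 17 and (3) give $cL\le C(\epsilon^2L+\epsilon)$. Since $L>1$, this is impossible for a small enough absolute $\epsilon$.

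Hence $4\mathbb E_A\tau\ge t\ge\max\{1,c\psi/\|A\|^2\}$. ∎

### C.3 Proof of Corollary 10

**(a)** Take $\pi\in\{\pm1\}^n$ with sum $1$. Exactly one of its two sign classes has odd size. So there is $f\in\{0,\pm1\}^n$, with exactly one zero, that sums to zero on each class.

The vectors $p=\mathbf 1-\pi/n$ and $f$ are orthogonal to each other and to $\pi$. Extend $q_1=p/\|p\|$ and $q_2=f/\|f\|$ to an orthonormal basis $q_1,\dots,q_{n-1}$ of $\pi^\perp$. Put

$$J=\sum_{i=1}^{(n-1)/2}q_{2i}\wedge q_{2i-1},\qquad Q=\lambda J.$$

Then $Q$ satisfies Condition 1, $\|Q\|=\lambda$ and $\pi_{\min}=-1$. Lemma 2(c) gives $\gamma(Q)\ge\lambda\sqrt{(n-1)/(2n)}\ge\lambda/\sqrt3$. Theorems 7 and 9 now determine $\tau^*(Q)$.

To bound $\varphi$, let $w^\top=\mathbf 1^\top Q_j^{-1}-\pi^\top$. Then $w\perp\mathbf 1$ and $(Q^\top w)_i=1$ for $i\ne j$. Since $Q^\top w\perp\pi$, we get $Q^\top w=a$ with $a=\mathbf 1-e_j/\pi_j$. Therefore

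$$w=\lambda^{-1}\big(Ja-(\mathbf 1^\top Ja)\pi\big),\qquad\mathbf 1^\top Ja=(J\mathbf 1)_j/\pi_j .$$

Since $J\mathbf 1=\sqrt{(n+1)/n}\,f$, it follows that $\|w\|_\infty\le(2\|J\mathbf 1\|_\infty+1)/\lambda\le4/\lambda$.

**(b)** Each principal Pfaffian of $R$ of order $n-1$ is a sum of an odd number of signs. So $R$ has rank $n-1$, and these Pfaffians, with alternating signs, form a kernel vector with odd sum. Thus Condition 1 holds.

The net argument in Section B gives $\|R\|\le K\sqrt n$ with probability $1-o(1)$, for an absolute $K$. By Lemma 2(b) and Theorems 7 and 9, it remains to show that $\|Rx\|\ge c\sqrt n$ for all unit $x\ge0$. Each estimate below holds with probability $1-o(1)$.

*Nearly sparse vectors.* We follow the standard treatment of compressible vectors [23]. For a fixed unit $x$, the function $\|Rx\|$ of the signs is convex and $1$-Lipschitz, with second moment $n-1$. Such functions have sub-Gaussian deviations with an absolute constant, by Talagrand's inequality (see [5]). So $\mathbb P(\|Rx\|\le\sqrt n/2)\le Ce^{-cn}$.

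For a small absolute $\rho$, take a union bound over a $\frac1{8K}$-net of the $\lceil\rho n\rceil$-sparse unit vectors. It shows that all such vectors have $\|Rx\|\ge3\sqrt n/8$. By (2), there is an absolute $c_1>0$ such that $\|Rx\|\ge\sqrt n/4$ for every unit $x$ with $\|x\|_1\le c_1\sqrt n$.

*Other nonnegative vectors.* Put $\epsilon=c_1^2/8$. Let $P$ project onto the span of the singular vectors of $R$ with singular value at most $\epsilon\sqrt n$. The empirical spectral law of the Hermitian Wigner matrix $\mathrm iR/\sqrt n$ converges in probability to the density $\sqrt{4-x^2}/(2\pi)$ [3]. Hence $\operatorname{tr}P\le\epsilon n$.

Conjugating $R$ by a diagonal sign matrix preserves its law. So $\|P\mathbf 1\|^2$ has the law of $\xi^\top P\xi$, where $\xi$ is an independent uniform sign vector. Given $P$, this has mean $\operatorname{tr}P$ and variance at most $2n$. Thus $\|P\mathbf 1\|^2\le2\epsilon n$.

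For a unit $x\ge0$ with $\|x\|_1\ge c_1\sqrt n$, we now have

$$c_1\sqrt n\le\langle\mathbf 1,x\rangle\le\|P\mathbf 1\|+\sqrt n\,\|(I-P)x\|\le\frac{c_1\sqrt n}2+\frac{\|Rx\|}\epsilon .$$

So $\|Rx\|\ge\epsilon c_1\sqrt n/2$. ∎

### C.4 Proof of Theorem 11

We hide the signs of part of the kernel vector by matching moments. A second, random part of the kernel vector masks the first, so that concentrating duels on a few moves does not help. The mask is a real-valued analogue of coset coding [21]. We use two known tools.

**Theorem 18** (Kashin [16]). *There is an absolute $c_0>0$ such that every $\mathbb R^{2d}$ has a $d$-dimensional subspace $H$ with $\|h\|_1\ge c_0\sqrt{2d}\,\|h\|$ for all $h\in H$.*

**Lemma 19** (cf. [4, 13]). *Let $D\ge3$ be an integer and $\epsilon=D^{-2}$. There are probability measures $\nu_0$ on $[\epsilon,1]$ and $\nu_1$ on $\{-\epsilon\}\cup[\epsilon,1]$ with $\nu_1(\{-\epsilon\})\ge1/6$ such that, whenever $0<4e\kappa\le D$,*

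$$d_{\rm TV}\big(\nu_0*N(0,1/\kappa),\ \nu_1*N(0,1/\kappa)\big)\le2^{-D}.$$

*Proof.* By the extremal property of the Chebyshev polynomial $T_D$, every polynomial $p$ of degree at most $D$ satisfies

$$|p(-\epsilon)|\le T_D\Big(1+\frac4{D^2-1}\Big)\max_{[\epsilon,1]}|p|\le\cosh(3)\max_{[\epsilon,1]}|p| .$$

By the Hahn–Banach and Riesz theorems, $p(-\epsilon)=\int p\,d\rho$ for all such $p$, where $\rho=\rho_+-\rho_-$ is a signed measure on $[\epsilon,1]$ of norm at most $11$. If $\rho_+$ has mass $a$, then $\rho_-$ has mass $a-1$, so $a\le6$. Let $\nu_0=\rho_+/a$, and let $\nu_1$ be $\rho_-/a$ plus an atom of mass $1/a$ at $-\epsilon$. Their first $D$ moments agree.

The density of $N(b,1)$ relative to $N(0,1)$ has coefficients $b^j/\sqrt{j!}$ in the orthonormal Hermite basis. By Cauchy–Schwarz, the squared total variation distance is at most $\sum_{j>D}\kappa^j/j!\le\sum_{j>D}4^{-j}\le4^{-D}$. ∎

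**The games.** Let $d=\lfloor n/5\rfloor$. Partition $[n]$ into $V_0,V_1,V_2,V_3$ of sizes $n_0=n-4d$, $d$, $d$ and $2d$. Then $n_0$ is odd and $n/5\le n_0\le2d$.

Take $H\subseteq\mathbb R^{V_3}$ from Theorem 18. Let $(h_j)_{j\in V_1}$ be an orthonormal basis of $H$, and let $(h_j)_{j\in V_2}$ be one of its orthogonal complement in $\mathbb R^{V_3}$. Put $u=\mathbf 1_{V_0}/\sqrt{n_0}$. Let $J_0$ be a skew-symmetric map of $\mathbb R^{V_0}$ that annihilates $u$ and is isometric on its orthogonal complement there. Set

$$J=J_0+\sum_{j\in V_1\cup V_2}h_j\wedge e_j.$$

Then $Ju=0$, and $J$ is isometric on $u^\perp$. For $\sigma>0$, $\theta\in\mathbb R^{V_1}$ and $\omega\in\mathbb R^{V_2}$, define

$$z=\frac1{\sqrt{n_0}}(\mathbf 1,\ \theta,\ \mathbf 1+\omega,\ \mathbf 1),\qquad A(\theta,\omega)=\sigma\big(J-(Jz)\wedge u\big).$$

Since $\langle u,z\rangle=1$, we have $Az=0$. For $y\perp u$, we have $Ay=\sigma(Jy+\langle Jz,y\rangle u)$, so $\|Ay\|\ge\sigma\|y\|$. Hence the other $n-1$ singular values are at least $\sigma$.

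Only the entries between $i\in V_3$ and $j\in V_0$ depend on $(\theta,\omega)$. They have the form

$$a_{ij}=\text{const}_{ij}-\frac\sigma{n_0}\mu_i,\qquad\mu=\sum_{l\in V_1}\theta_lh_l+\sum_{l\in V_2}\omega_lh_l. \tag{9}$$

We draw the mask as $\omega\sim N(0,I/(16\log n))$.

**Lemma 20.** *There is an absolute $C_0\ge1$ with the following property. Let an adaptive algorithm play $N\le n^3\log n/\sigma^2$ Gaussian duels on $A(\theta,\omega)$, and put $\kappa=C_0\log n$. For any two priors on $\theta$, independent of $\omega$, the total variation distance between the laws of the transcript is at most that between the laws of $\theta+N(0,I/\kappa)$.*

*Proof.* Include the algorithm's random seed in the transcript. Let $N_i$ count the duels between $i\in V_3$ and $V_0$. The sampling rule contributes to the likelihood only factors free of $(\theta,\omega)$. So, by (9), the likelihood is the exponential of a quadratic function of $\mu$.

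Integrate out $\omega$. The likelihood ratio of $\theta$ to $0$ is then $\exp(\langle s,\theta\rangle-\frac12\theta^\top\mathcal I\theta)$, where $s$ and $\mathcal I$ are functions of the transcript. The matrix $\mathcal I$ is the Schur complement

$$\theta^\top\mathcal I\theta=\min_\omega\Big\{\frac{\sigma^2}{n_0^2}\sum_{i\in V_3}N_i\mu_i^2+16\log n\,\|\omega\|^2\Big\}. \tag{10}$$

*A bound for every transcript.* Let $S=\{i:N_i>2N/(c_0^2d)\}$, so that $|S|\le c_0^2d/2$. For $h\in H$,

$$c_0\sqrt{2d}\,\|h\|\le\|h\|_1\le\sqrt{|S|}\,\|h\|+\sqrt{2d}\,\|h_{V_3\setminus S}\|.$$

Hence $\|h_{V_3\setminus S}\|\ge c_0\|h\|/2$. The adjoint of this restriction map is the orthogonal projection from $\mathbb R^{V_3\setminus S}$ to $H$. It therefore has a right inverse of norm at most $2/c_0$.

So for each $\theta$ there is $\omega$ such that $\mu$ vanishes on $S$ and $\|\omega\|\le\|\mu\|\le2\|\theta\|/c_0$. Substituting this into (10) gives

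$$\mathcal I\preceq C(\sigma^2N/n^3+\log n)I\preceq\kappa I.$$

*Completing the experiment.* Given the transcript and $\theta$, draw one more observation $Z\sim N((\kappa I-\mathcal I)\theta,\ \kappa I-\mathcal I)$. Adding it cannot decrease the total variation distance. The likelihood ratio becomes $\exp(\langle Y,\theta\rangle-\kappa\|\theta\|^2/2)$ with $Y=s+Z$, so $Y$ is sufficient.

This ratio has mean $1$ under $\theta=0$, for every $\theta\in\mathbb R^{V_1}$. Hence $Y\sim N(0,\kappa I)$ under $\theta=0$, and $Y\sim N(\kappa\theta,\kappa I)$ in general. The claim follows. ∎

*Proof of Theorem 11.* Set

$$D=\lceil4e\kappa\rceil=\Theta(\log n),\qquad\epsilon=D^{-2},\qquad\sigma=16\gamma_0/\epsilon,\qquad N=\lfloor n^3\log n/\sigma^2\rfloor .$$

For a small enough constant in the hypotheses, $\sigma\le1/5$ and $\alpha\le2\epsilon/(3n)$. Under prior $b\in\{0,1\}$, draw the entries of $\theta$ independently from $\nu_b$.

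With probability $1-o(1)$ we have $\|\omega\|_\infty\le1/2$. On this event $\|z\|\le4$, $\|A\|\le5\sigma\le1$ and $\sum_iz_i>0$. So Condition 1 holds, and the two priors give opposite answers:

- Under prior $0$, the equilibrium $z/\sum_iz_i$ has entries at least $2\epsilon/(3n)$. So $A$ is not $\alpha$-redundant.
- Under prior $1$, with probability $1-o(1)$ at least $d/7$ entries of $\theta$ equal $-\epsilon$. Then $\|z_-\|\ge\epsilon/4$ and $\|z_+\|\ge1$. By Lemma 2(c), $A$ is redundant and $\gamma(A)\ge\sigma\epsilon/16=\gamma_0$.

Suppose a PAC algorithm uses at most $N/4$ expected duels on each of these redundant games. Let $F$ be the event that it concludes "$\alpha$-redundant" within $N$ duels. Then $F$ has probability at least $1/2-o(1)$ under prior $1$, and at most $1/4+o(1)$ under prior $0$.

By Lemmas 19 and 20, these two probabilities differ by at most $d\,2^{-D}=o(1)$. This is a contradiction for large $n$. Since $N/4\ge cn^3/(\gamma_0^2\log^3n)$, the theorem follows. ∎
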